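# The breakdown number of cross-validated penalized regression: lasso, ridge and bridge, with an application to the number of folds

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed penalty parameter, one corrupted response can make a lasso, ridge or bridge estimate arbitrarily large. We ask how many corrupted responses are needed when the parameter is chosen by ordinary $K$-fold cross-validation. For the penalty $\|b\|_\gamma^\gamma$ and any design whose training matrices have full column rank, the answer is two if $1<\gamma\le2$ and, for almost every sample, one if $\gamma>2$. In the latter case an outlier of size $M$ produces an estimate of worst-case order $M^{\theta}$, where $\theta=\min\{(\gamma-2)/(\gamma-1),\,2/(\gamma+1)\}$. The lasso behaves differently. With $p\le n/(\log n)^2$ independent bounded regressors and $p$ large, it takes exactly $K$ outliers, up to a threshold in $K$ that we determine. For random signs the number is asymptotically $\min\{K,\log_2p\}$. For uniform regressors it is $\min\{K,\log p/\log K\}$ to first order, so the most resistant choice is $K\sim\log p/\log\log p$. Below the threshold, $K$-fold cross-validation multiplies the tail index of the lasso by $K$.

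## 1 Introduction

Penalized least squares is usually regarded as defenceless against outliers, and so is cross-validation with squared error. In practice the two are used together, and a corrupted response then plays two roles. It lies in the training set in $K-1$ rounds, where it damages the predictions and calls for more shrinkage. It lies in the test set in one round, where it rewards any prediction with the right sign. The fate of the final estimate depends on the balance between these effects.

Xu, Hong and Fisher (2016) treat the lasso, ridge and bridge estimators as one family, tuned by minimizing the empirical generalization error. Their bounds take the same form across the family. They also emphasize the tails of the loss distribution and the choice of $K$. Taken together, these themes suggest three questions. How many outliers does it take to carry the tuned estimator to infinity? Is the number the same for every member of the family? Which $K$ makes it largest?

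### 1.1 Approaches to outliers in penalized regression

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^T$ and let $Y\in\mathbb R^n$. For $\gamma\ge1$ and $\lambda\in[0,\infty)$, define

$$
b_\lambda=\arg\min_b\ \frac1n\|Y-Xb\|^2+\lambda\|b\|_\gamma^\gamma,\qquad b_\infty=0. \tag{1}
$$

Norms without a subscript are Euclidean or operator norms. The sample is divided into folds $F_1,\dots,F_K$ of equal size, where $2\le K\le n$. In round $q$, the test set $(Y_s^q,X_s^q)$ consists of the rows in $F_q$. The training set $(Y_t^q,X_t^q)$ consists of the other $n_t=n(K-1)/K$ rows.

**Algorithm 1: $K$-fold cross-validation with refitting**

1. For each $q$ and $\lambda$, compute $b^q_\lambda$ from (1) on the training set, with $n_t$ in place of $n$.
2. Choose $\hat\lambda\in[0,\infty]$ to minimize $\mathrm{CV}(\lambda)=n^{-1}\sum_q\|Y_s^q-X_s^qb_\lambda^q\|^2$.
3. Report the full-sample estimate $b^*=b_{\hat\lambda}$.

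All our statements hold for every choice of minimizer in step 2.

The finite-sample breakdown point is due to Donoho and Huber (1983). Alfons, Croux and Gelper (2013) show that it equals $1/n$ for the lasso with a fixed penalty parameter, and Öllerer, Croux and Alfons (2015) derive influence functions for penalized estimators. Ronchetti, Field and Blanchard (1997) and Kepplinger and Wei (2024) construct robust versions of cross-validation. Closest to our question, Hellton, Lingjærde and De Bin (2019) study how reweighting one observation moves the leave-one-out ridge parameter. They find that some observations increase the shrinkage and others reduce it, but they do not consider breakdown.

Risk bounds for the cross-validated lasso, such as those of Homrighausen and McDonald (2017) and Chetverikov, Liao and Chernozhukov (2021), assume errors with at least a finite variance. We know of no published determination of the breakdown point of Algorithm 1.

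### 1.2 Main results and contribution

The **first contribution** is the exact worst-case effect of one outlier on every bridge estimator. The effect is bounded if and only if $\gamma\le2$, and it is largest at $\gamma=3$.

The **second contribution** is the breakdown number of the cross-validated lasso on bounded random designs. It equals $K$ for small $K$ and can grow without bound, although both estimation and tuning use squared error.

The **third contribution** is an optimal number of folds for resistance to outliers, together with exact tail indices under heavy-tailed errors. Table 1 summarizes the results.

**Table 1: Number of corrupted responses needed for breakdown when $n>p$**

| Estimator | Design | Number |
|---|---|---|
| Fixed $\lambda<\infty$ | full rank | 1 |
| Cross-validated, $\gamma>2$ | full rank | 1, for almost every $Y$ |
| Cross-validated, $1<\gamma\le2$ | full rank | 2 |
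| Cross-validated lasso | Gaussian | between 2 and 8 |
| Cross-validated lasso | random signs | $\min\{K,(1+o(1))\log_2p\}$ |
| Cross-validated lasso | uniform | $\min\{K,(1+o(1))\log p/\log K+O(1)\}$ |

Section 2 defines breakdown and treats the bridge family. Section 3 treats the lasso and the choice of $K$. Section 4 draws the consequences for heavy-tailed errors, and Section 5 concludes. The proofs are in Appendix A.

## 2 Breakdown and the effect of a single outlier

### 2.1 Breakdown, resistance and the cross-validation criterion

Write $|Y|_{(k)}$ for the $k$th largest of $|Y_1|,\dots,|Y_n|$.

**Definition 1 (Breakdown number and resistance).**

1. The **breakdown number** $m(Y)$ is the least number of responses whose replacement can make $\|b^*\|$ arbitrarily large.
2. The estimator **resists $k$ outliers** if there is a $C$ such that $\|b^*(Y)\|\le C|Y|_{(k+1)}$ for all $Y$.
3. The estimator **is broken by $k$ outliers** if there are $c,\delta>0$ and a vector $v$ with at most $k$ nonzero entries such that $\|b^*(Y)\|\ge cM$ whenever $M>0$ and $\|Y/M-v\|\le\delta$.

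The constants may depend on $X$, $K$ and $\gamma$. Property 2 implies $m(Y)>k$ for every $Y$, and property 3 implies $m(Y)\le k$ for every $Y$.

**Assumption**

**A1.** Every training matrix $X_t^q$ has full column rank.

Thus A1 asks only that ordinary least squares be defined in each round. It allows leave-one-out cross-validation.

We measure the criterion relative to the null model by

$$
D(Y,\lambda)=n\{\mathrm{CV}(\lambda)-\mathrm{CV}(\infty)\}
=\sum_q\|X_s^qb^q_\lambda\|^2-2\sum_q(Y_s^q)^TX_s^qb_\lambda^q. \tag{2}
$$

We call the first sum the *loss* and the subtracted term the *gain*. The selected parameter satisfies $D(Y,\hat\lambda)\le0$.

For a positive definite matrix $S$, let $T_S(z)$ minimize $b^TSb-2z^Tb+\lambda\|b\|^\gamma_\gamma$, and put $\eta=T_I$. The map $\eta$ acts coordinatewise and is odd and nondecreasing in each coordinate. With $S_q=(X_t^q)^TX_t^q/n_t$ and $z_q=(X_t^q)^TY_t^q/n_t$, we have $b_\lambda^q=T_{S_q}(z_q)$. The next lemma collects standard convexity and exchange arguments.

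**Lemma 1 (Comparison of penalized fits).** *Suppose $\kappa^{-1}I\preceq S\preceq\kappa I$. For every $\lambda$:*

*(a) $\|T_S(z)-T_S(z')\|\le\kappa\|z-z'\|$.*

*(b) $(1+\kappa^2)^{-1}\|\eta(z)\|\le\|T_S(z)\|\le(1+\kappa^2)\|\eta(z)\|$.*

*(c) Under A1, the vector $\tilde b=T_{X^TX/n_t}(X^TY/n_t)$ satisfies $\|Y_s^q-X_s^q\tilde b\|\le\|Y_s^q-X_s^qb^q_\lambda\|$ for every $q$.*

Part (b) gives the first row of Table 1, since $\|\eta(z)\|\to\infty$ as $\|z\|\to\infty$ when $\lambda$ is fixed and finite.

**Lemma 2 (A criterion for breakdown).** *Under A1, let $v$ have at most $k$ nonzero entries. If $b_\lambda(v)\ne0$ for every minimizer $\lambda$ of $D(v,\cdot)$, then the estimator is broken by $k$ outliers.*

### 2.2 The exact growth rate for bridge estimators

Let $e_i$ be the $i$th coordinate vector of $\mathbb R^n$, and define

$$
\theta(\gamma)=
\begin{cases}
0,&1\le\gamma\le2,\\
(\gamma-2)/(\gamma-1),&2<\gamma\le3,\\
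2/(\gamma+1),&\gamma>3.
\end{cases}
$$

**Theorem 1 (The effect of outliers on cross-validated bridge estimators).** *Under A1, the following hold for every $K$.*

*(i) There is a $C$ such that $\|b^*(U+Me_i)\|\le C(1+|M|)^{\theta(\gamma)}$ for all $i$, all $M\in\mathbb R$ and all $U$ with $\|U\|_\infty\le1$. In particular, the estimator resists one outlier when $1\le\gamma\le2$.*

*(ii) Let $\gamma>2$ and $x_i\ne0$. There are $c>0$ and $U$ with $\|U\|_\infty\le1$ such that $\|b^*(U+Me_i)\|\ge cM^{\theta(\gamma)}$ for all large $M$. Moreover, $m(Y)=1$ for almost every $Y$.*

*(iii) If $1<\gamma\le2$, the estimator is broken by two outliers. Hence $m(Y)=2$ for every $Y$.*

Three consequences are worth noting.

1. *Ridge is the boundary case.* For $\gamma>1$, keeping the contaminated fits bounded requires $\lambda$ of order $M$. The uncontaminated fit then has size $M^{-1/(\gamma-1)}$, so its gain on the outlier is of order $M^{(\gamma-2)/(\gamma-1)}$. This is bounded exactly when $\gamma\le2$.

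2. *The cubic penalty is the most exposed.* The exponent rises to $1/2$ at $\gamma=3$ and falls afterwards.

3. *Validation and cross-validation differ.* Suppose we use a single split and report the training estimate without refitting. Comparison with $b=0$ gives $\|X_tb^*\|\le2\|Y_t\|$ and $\|X_sb^*\|\le2\|Y_s\|$. If both matrices have full column rank, this estimator resists one outlier for every $\gamma$.

## 3 Breakdown of the cross-validated lasso

Theorem 1(iii) leaves out the lasso. For $\gamma>1$, all rounds produce small nonzero fits when $\lambda$ is large, and a linear gain beats a quadratic loss. The lasso has a threshold. A round that holds out an outlier may stay at zero until the rounds that train on all the outliers have fitted many coefficients.

### 3.1 The lasso with $n\ge p$

**Further assumptions**

**A2.** The entries of $X$ are independent copies of a symmetric variable $x$ with $0<|x|\le1$, whose law does not depend on $n$. For some $a\ge0$, the function $h(t)=P(x\ge1-t)$ lies between two positive multiples of $t^a$ on $(0,1]$.

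**A3.** As $n\to\infty$, we have $p\le n/(\log n)^2$ and $\log p/\log\log n\to\infty$.

Random signs satisfy A2 with $h(t)=1/2$, and uniform regressors satisfy it with $h(t)=t/2$. Under A2 and A3, assumption A1 holds with probability tending to one. Define

$$
\ell(K)=\log\frac1{h(1/K)},\qquad L(K)=\frac{\log p}{\ell(K)}.
$$

**Theorem 2 (The breakdown number of the cross-validated lasso).** *Assume A2 and A3. Fix $\varepsilon\in(0,1)$ and let $K=K_n$ be any sequence of fold numbers. With probability tending to one over $X$, the cross-validated lasso*

*(i) resists $k$ outliers for every integer $0\le k<\min\{K,(1-\varepsilon)L(K)\}$;*

*(ii) is broken by $k$ outliers for some $k\le\min\{K,(1+\varepsilon)L(K)+5\}$.*

*On this event, simultaneously for all $Y$,*

$$
\min\{K,(1-\varepsilon)L(K)\}\ \le\ m(Y)\ \le\ \min\{K,(1+\varepsilon)L(K)+5\}. \tag{3}
$$

*In particular, $m(Y)=K$ whenever $K\le(1-\varepsilon)L(K)$.*

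The positions and values of the outliers may be chosen with full knowledge of the design and the folds. The theorem has the following interpretation.

1. *Small $K$.* A single fold without outliers is enough to keep the estimate bounded. Breakdown requires an outlier in every fold.

2. *Large $K$.* A second way to break the estimator is to make one column look like a true signal. On $k$ given rows, about $p\,h(1/K)^k$ columns match a given sign pattern to within $1/K$. These columns enter the fit together and inflate the loss. They disappear when $k$ passes $L(K)$.

3. *Resistance comes from shrinkage.* The proof of (i) shows that $b^*=0$ when the $k$ largest responses sufficiently dominate the rest. The procedure returns the null model and does not recover the uncontaminated fit. As Davies and Gather (2005) stress, a high breakdown point need not indicate accuracy when an estimator lacks equivariance.

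The boundedness in A2 cannot be dropped.

**Proposition 1 (Gaussian regressors).** *Suppose that A3 holds and the entries of $X$ are independent standard normal variables. For any sequence $K_n$, with probability tending to one, the cross-validated lasso has $2\le m(Y)\le8$ for all $Y$.*

### 3.2 The optimal number of folds

The first term in the minimum in (3) increases with $K$, while the second is nonincreasing. Balancing them gives the following result.

**Corollary 1 (The most resistant $K$).** *Under A2 and A3, put*

$$
K^*=\frac{\log p}{a\log\log p}\quad\text{if }a>0,\qquad
K^*=\frac{\log p}{\log(1/P(x=1))}\quad\text{if }a=0.
$$

*For every sequence $K_n$, the cross-validated lasso has $m(Y)\le(1+o_P(1))K^*$. If $K_n\sim K^*$, then $m(Y)/K^*\to1$ in probability. Both statements are uniform in $Y$.*

For random signs, folds beyond $\log_2p$ make no first-order difference. When $a>0$, too many folds are harmful. In particular, (3) shows that the breakdown number of leave-one-out cross-validation then stays bounded.

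### 3.3 The lasso with $n<p$

When $n<p$, assumption A1 fails, and we define the lasso at $\lambda=0$ as its limit as $\lambda\downarrow0$. The lower bound of two survives.

**Proposition 2 (One outlier is not enough when $n<p$).** *Suppose $p>n$ and $X$ has a Lebesgue density. Almost surely, for every $K$, the cross-validated lasso resists one outlier.*

## 4 Heavy-tailed errors

He, Jurečková, Koenker and Portnoy (1990) connect the breakdown point of a regression estimator with its tail behaviour. The same connection applies here. Let $Y=X\beta+u$, where the errors are i.i.d. and independent of $X$. Suppose that, for some $\nu>0$, both $t^\nu P(u_i>t)$ and $t^\nu P(u_i<-t)$ have finite positive limits as $t\to\infty$.

**Corollary 2 (The tail index of the tuned estimator).** *If the estimator resists $m-1$ outliers and is broken by $m$ outliers, then any measurable version satisfies*

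$$
P(\|b^*-\beta\|>t\mid X)\asymp t^{-m\nu}\qquad(t\to\infty).
$$

*This holds with $m=2$ for $1<\gamma\le2$ under A1. It holds with $m=K$ for the lasso on the event of Theorem 2 when $K\le(1-\varepsilon)L(K)$.*

For example, suppose that the errors are Cauchy and that $X$ lies in the event of Theorem 2. Least squares has no mean, and cross-validated ridge regression has infinite mean squared error. The three-fold cross-validated lasso has finite mean squared error. The ten-fold version has finite moments of every order below ten.

## 5 Conclusion

Tuning separates estimators that all break down with one outlier when the penalty parameter is fixed. Bridge estimators beyond ridge still break down with one, at a rate we have determined exactly. Those with $1<\gamma\le2$ need two. The lasso on a bounded random design needs one per fold, up to a threshold set by the number of regressors and the edge of their distribution.

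The results concern corrupted responses in the objective (1). They do not cover corrupted regressors, an unpenalized intercept or standardization within folds. The constants in Definition 1 depend on the design, and Theorem 2 is asymptotic. For $n<p$ we have proved only that one outlier is not enough, and the analogue of (3) remains open.

## Appendix A: Proofs

We use two elementary properties throughout. First,

$$
b_{M^{2-\gamma}\lambda}(MY)=Mb_\lambda(Y)\qquad(M>0),
$$

and the same identity holds in each round. The set of possible values of $b^*$ is therefore scale equivariant.

Second, under A1 the maps $b_\lambda(Y)$, $b^q_\lambda(Y)$ and $D(Y,\lambda)$ are jointly continuous on $\mathbb R^n\times[0,\infty]$. At finite $\lambda$ this follows from uniqueness and local boundedness of the minimizer. At infinity it follows from $\lambda\|b_\lambda\|_\gamma^\gamma\le\|Y\|^2/n$.

### Proof of Lemma 1

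The case $\lambda=\infty$ is trivial. Otherwise, $b=T_S(z)$ if and only if $z-Sb\in(\lambda/2)\,\partial\|b\|_\gamma^\gamma$. Monotonicity of the subdifferential gives

$$
(b-b')^TS(b-b')\le(z-z')^T(b-b'),\qquad b'=T_S(z'),
$$

which proves (a).

The same characterization shows that $b=\eta(z+(I-S)b)$, and that $d=\eta(z)$ satisfies $d=T_S(z+(S-I)d)$. Since $\|I-S\|\le\kappa$, part (a) gives $\|\eta(z)-b\|\le\kappa\|b\|$ and $\|T_S(z)-d\|\le\kappa^2\|d\|$. This proves (b).

For (c), put $f(b)=\|Y_t^q-X_t^qb\|^2+n_t\lambda\|b\|_\gamma^\gamma$ and $r(b)=\|Y_s^q-X_s^qb\|^2$. Then $b_\lambda^q$ minimizes $f$ and $\tilde b$ minimizes $f+r$. Hence $r(\tilde b)\le r(b_\lambda^q)$. ∎

### Proof of Lemma 2

Suppose the conclusion fails. By scale equivariance there are $Y_r\to v$ and minimizers $\lambda_r$ of $D(Y_r,\cdot)$ with $b_{\lambda_r}(Y_r)\to0$. Along a subsequence, $\lambda_r\to\lambda\in[0,\infty]$. By continuity, $\lambda$ minimizes $D(v,\cdot)$ and $b_\lambda(v)=0$, a contradiction. ∎

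### Proof of Theorem 1

Constants may depend on $X$, $K$ and $\gamma$. By Lemma 1(a), part (i) is immediate if $x_i=0$ or $M$ is bounded. By symmetry we may therefore assume that $x_i\ne0$, that $i\in F_1$, and that $M$ is large and positive. Write $D(\lambda)=D(U+Me_i,\lambda)$, and put

$$
w=Mx_i/n_t,\qquad \rho(\lambda)=\|\eta(w)\|,\qquad g(\lambda)=x_i^Tb^1_\lambda.
$$

The vector $b_\lambda^1$ does not depend on $M$ and is bounded. Round 1 therefore contributes $-2Mg(\lambda)+O(1)$ to $D$.

For $q\ne1$ we have $z_q=w+O(1)$, and also $X^TY/n_t=w+O(1)$. Lemma 1(a,b) gives $\|b^q_\lambda\|\le C(\rho+1)$ and $\|\tilde b\|\ge c\rho-C$. By Lemma 1(c) and A1,

$$
\sum_{q\ne1}\|U_s^q-X_s^qb^q_\lambda\|^2\ \ge\ \|U_t^1-X_t^1\tilde b\|^2\ \ge\ c\rho^2-C.
$$

Consequently, uniformly in $\lambda$,

$$
c\rho(\lambda)^2-2Mg(\lambda)-C\ \le\ D(\lambda)\ \le\ C\rho(\lambda)^2-2Mg(\lambda)+C. \tag{A.1}
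$$

Since $X^TY/n=(1-1/K)w+O(1)$, Lemma 1 and the monotonicity of $\eta$ give $\|b_\lambda\|\le C(\rho+1)$.

For $\gamma>1$, put $\alpha=1/(\gamma-1)$. For a scalar $t>0$, the value $\eta(t)$ solves $\eta+(\gamma\lambda/2)\eta^{\gamma-1}=t$. Thus $\eta(t)\asymp\min\{t,(t/\lambda)^\alpha\}$, and

$$
\rho(\lambda)\asymp\min\{M,(M/\lambda)^\alpha\},\qquad
\|b_\lambda^1\|\le C\min\{1,\lambda^{-\alpha}\},\qquad
\|b_\lambda\|\ge c\rho(\lambda)-C. \tag{A.2}
$$

For fixed $S$ and $z$, the first-order condition also gives

$$
(\gamma\lambda/2)^\alpha\,T_S(z)\to\phi(z)\quad(\lambda\to\infty),\qquad
\phi(z)_j=\operatorname{sign}(z_j)|z_j|^\alpha. \tag{A.3}
$$

**Part (i).** From $D(\hat\lambda)\le0$ and (A.1),

$$
\rho(\hat\lambda)^2\le C(1+M\|b^1_{\hat\lambda}\|)\le CM. \tag{A.4}
$$

Let $\gamma=1$. If $b^1_{\hat\lambda}\ne0$, then $\hat\lambda<2\|z_1\|_\infty\le C$. This gives $\rho(\hat\lambda)\ge cM-C$, contradicting (A.4). Hence $b^1_{\hat\lambda}=0$ and $\rho(\hat\lambda)\le C$.

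Let $\gamma>1$. For large $M$, (A.2) and (A.4) force $\rho(\hat\lambda)\asymp(M/\hat\lambda)^\alpha$. It follows that $\|b^1_{\hat\lambda}\|\le CM^{-\alpha}\rho(\hat\lambda)$. Substituting in (A.4) gives $\rho(\hat\lambda)\le C(1+M^{1-\alpha})$. Since $1-\alpha=(\gamma-2)/(\gamma-1)$, this proves the bound for $\gamma\le3$.

For $\gamma>3$, put $\lambda_0=M^{-(\gamma-3)/(\gamma+1)}$. Then

$$
(M/\lambda_0)^{2\alpha}=M\lambda_0=M^{2\theta}.
$$

If $\hat\lambda\ge\lambda_0$, the bound follows from (A.2). Suppose $\hat\lambda<\lambda_0$. The first-order condition and boundedness of $b_\lambda^1$ give $|g(\lambda)-g(0)|\le C\lambda$. The inequality $D(\hat\lambda)\le D(\lambda_0)$ and (A.1) then yield

$$
\rho(\hat\lambda)^2\le C\{\rho(\lambda_0)^2+M\lambda_0+1\}\le CM^{2\theta}.
$$

When $\theta=0$, resistance to one outlier follows by scale equivariance.

**Part (ii).** Take $U=X\beta$ with $S_1\beta=\tau x_i$, where $\tau>0$ is small enough that $\|U\|_\infty\le1$. Then $z_1=\tau x_i$ and $b_0^1=\beta$. Write $b=b_\lambda^1$, so that $\|b\|\asymp\min\{1,\lambda^{-\alpha}\}$ by Lemma 1(b). The first-order condition gives

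$$
\tau g(\lambda)=b^TS_1b+\tfrac{\gamma\lambda}2\|b\|_\gamma^\gamma,
$$

$$
\tau\{g(0)-g(\lambda)\}=(\beta-b)^TS_1(\beta-b)+\tfrac{\gamma\lambda}2\|b\|_\gamma^\gamma.
$$

The first identity implies $g(\lambda)\ge c\lambda^{-\alpha}$ for $\lambda\ge1$. The second implies $g(0)-g(\lambda)\ge c\min\{\lambda,1\}$: use its last term for bounded $\lambda$ and its first term for large $\lambda$.

Let $2<\gamma\le3$, and evaluate (A.1) at $\lambda=AM^{3-\gamma}$ with $A\ge1$. This gives

$$
D(\lambda)\le(CA^{-2\alpha}-cA^{-\alpha})M^{2\theta}+C.
$$

For a large fixed $A$, we obtain $D(\hat\lambda)\le-c'M^{2\theta}$. The lower bound in (A.1) and (A.2) then give $M\hat\lambda^{-\alpha}\ge cM^{2\theta}$. Since $\theta=1-\alpha$, this is $(M/\hat\lambda)^\alpha\ge cM^\theta$.

Let $\gamma>3$. The inequality $D(\hat\lambda)\le D(\lambda_0)$ gives $M\{g(0)-g(\hat\lambda)\}\le CM\lambda_0$. Hence $\hat\lambda\le C\lambda_0$, and again $(M/\hat\lambda)^\alpha\ge cM^\theta$. In both cases (A.2) gives $\|b^*\|\ge cM^\theta$ for large $M$.

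Finally, the linear map $U\mapsto z_1$ is onto, so $x_i^T\phi(z_1)\ne0$ for almost every $U$. Fix such a $U$. After scaling and changing sign, we may assume that $\|U\|_\infty\le1$ and $x_i^T\phi(z_1)>0$. For each fixed $A>0$ and all large $M$, (A.1)–(A.3) give

$$
-C(M/\hat\lambda)^\alpha M^{1-\alpha}-C\ \le\ D(\hat\lambda)\ \le\ D(M/A)\ \le\ C(A^{2\alpha}+1)-cA^\alpha M^{1-\alpha},
$$

with constants independent of $A$. Since $\alpha<1$ and $A$ is arbitrary, $M/\hat\lambda\to\infty$. Thus $\|b^*\|\to\infty$ by (A.2), and $m(U)=1$.

**Part (iii).** Choose $x_i\ne0$, with $i\in F_1$ say. By A1 there is an $l\notin F_1$ with $x_l^T\phi(x_i)\ne0$. Put $v=e_i+te_l$. By (2) and (A.3), as $\lambda\to\infty$ the quantity $\lambda^\alpha D(v,\lambda)$ tends to a negative multiple of

$$
t\,x_l^T\phi(x_i)+\operatorname{sign}(t)|t|^\alpha x_i^T\phi(x_l).
$$

Take $t$ small, with the sign of $x_l^T\phi(x_i)$. The displayed expression is then positive, because its first term dominates when $\alpha>1$ and its two terms coincide when $\alpha=1$. Hence every minimizer of $D(v,\cdot)$ is finite.

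For small $t$ we also have $X^Tv\ne0$. Since the penalty has zero gradient at the origin, $b_\lambda(v)\ne0$ for every finite $\lambda$. Lemma 2 applies. ∎

### Proof of Theorem 2

Constants in this proof do not depend on $n$, $p$ or $K$, unless stated otherwise. Put $\sigma_x^2=\mathbb Ex^2$. Assumption A2 gives

$$
\log2\le\ell(K)\le C\log K,\qquad \ell(cK)/\ell(K)\to1\quad(K\to\infty) \tag{A.5}
$$

for every fixed $c>0$. When we distinguish cases according to $K_n$, we pass to subsequences.

Write the response as $n_ty$. Put $\mu=\lambda/2$, $w=X^Ty$ and $w^q=\sum_{i\notin F_q}y_ix_i$. Then $\eta$ is soft thresholding at $\mu$, and the fit in round $q$ is $b^q=T_{S_q}(w^q)$. The optimality conditions give

$$
b^q\ne0\iff\mu<\|w^q\|_\infty,\qquad
b_\lambda\ne0\iff\mu<(1-1/K)\|w\|_\infty. \tag{A.6}
$$

Call a fold *clean* if $y$ vanishes on it, and *dirty* otherwise.

Let $k$ be the largest integer strictly below $\min\{K,(1-\varepsilon)L(K)\}$, so that $k\le\log_2n$. If $y$ has at most $k$ nonzero entries, the clean folds contain at least $n(K-k)/K\ge n/(k+1)$ rows.

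We use the following bound (Vershynin, 2018, Theorem 4.6.1). If $Z$ has $r$ independent, centred, isotropic sub-Gaussian rows in $\mathbb R^p$, then with probability at least $1-2e^{-t^2}$,

$$
\|Z^TZ/r-I\|\le C\max\{\delta,\delta^2\},\qquad\delta=(\sqrt p+t)/\sqrt r,
$$

where $C$ depends only on the sub-Gaussian norm. Take $t$ to be a large multiple of $\log n$. There are at most $(n+1)^k$ ways to omit at most $k$ folds. By A3 and a union bound, the following event $E$ has probability tending to one:

- All the matrices $S_q$ and $X^TX/n$ are uniformly within $o(1)$ of $\sigma_x^2I$.
- Every matrix $Z$ obtained from $X$ by omitting at most $k$ folds satisfies $Z^TZ\succeq\{\sigma_x^2n/(2k+2)\}I$.

**Part (i).** The case $k=0$ follows from Lemma 1(a), so let $k\ge1$. Put $N=p\,h(1/(2K))^k$. If $K\le\sqrt{\log p}$, then $k\ell(2K)=o(\log p)$. Otherwise $\ell(2K)\sim\ell(K)$ by (A.5). In either case, for large $n$,

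$$
N\ge p^{\varepsilon/2}\ge(\log n)^7. \tag{A.7}
$$

We show that, with probability tending to one, $D(n_ty,2\mu)>0$ on the compact set

$$
\Theta=\{(y,\mu):\ \|y\|_0\le k,\ \|y\|_1=1,\ 0\le\mu\le1-1/K\}.
$$

*Step 1: a fixed point of $\Theta$.* Put $s=1-\mu\ge1/K$ and $V=\mathbb E\|\eta(w)\|^2$. The variables $\eta(w_j)^2$ are independent over $j$ and lie in $[0,s^2]$. The same is true of the variables $\eta(w_j^q)^2$.

With probability at least $N/p$, we have $\operatorname{sign}(y_i)x_{ij}\ge1-1/(2K)$ for all $i$ in the support of $y$. In that case $\eta(w_j)\ge s/2$. Therefore

$$
V\ge Ns^2/4. \tag{A.8}
$$

The vector $w^q$ is the conditional expectation of $w$ given the rows outside $F_q$. Since $\eta^2$ is convex, $\mathbb E\|\eta(w^q)\|^2\le V$. The multiplicative Chernoff bounds now show that, except with probability $(k+1)e^{-N/32}$,

$$
\|\eta(w)\|^2\ge V/2,\qquad\|\eta(w^q)\|^2\le2V\ \text{ for every dirty }q. \tag{A.9}
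$$

For $i\in F_q$, the row $x_i$ is independent of $b^q$. (Set $b^q=0$ if $S_q$ is singular.) Let $A$ be a constant to be chosen. By Hoeffding's inequality, except with probability $2k\exp\{-A^2(\log n)^2/2\}$,

$$
|x_i^Tb^q|\le A(\log n)\|b^q\|\quad\text{whenever }i\in F_q\text{ and }y_i\ne0. \tag{A.10}
$$

Suppose that $E$, (A.9) and (A.10) hold. By Lemma 1(b,c), the loss in (2) is at least

$$
\sum_{q\text{ clean}}\|X_s^q\tilde b\|^2\ \ge\ \frac{cn}{k+1}\|\tilde b\|^2\ \ge\ \frac{c'nV}{k+1}.
$$

If a dirty fold has $b^q\ne0$, then (A.6) gives $\mu<1-\sum_{i\in F_q}|y_i|$. Equivalently, $\sum_{i\in F_q}|y_i|<s$. By Lemma 1(b) and (A.8)–(A.10), the gain is therefore at most

$$
CAnk(\log n)\,s\sqrt V\ \le\ 2CAnk(\log n)\,V/\sqrt N.
$$

By (A.7), $k(k+1)\log n=o(\sqrt N)$. Hence the gain is at most half the loss for large $n$. Since $s\ge1/n$, we conclude that $D\ge n^{-2}$.

*Step 2: all of $\Theta$.* In the optimality condition, a change of $\mu$ by $\Delta$ is equivalent to a change of $w^q$ by a vector of norm at most $\sqrt p\,|\Delta|$. On $E$, Lemma 1(a) therefore shows that $b^q$ is bounded by $C\sqrt p$ on $\Theta$. It also shows that $b^q$ is $C\sqrt p$-Lipschitz for the distance $\|y-y'\|_1+|\mu-\mu'|$. Thus $D$ has Lipschitz constant at most $Cnp^2\le n^3$.

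The set $\Theta$ has an $n^{-6}$-net with at most $n^{Ck}\le\exp\{C'(\log n)^2\}$ points. For a large fixed $A$, a union bound shows that Step 1 holds at every net point with probability tending to one. Then $D\ge n^{-2}-n^{-3}>0$ throughout $\Theta$.

*Step 3: resistance.* Fix such a design. We claim that there is a $\delta>0$ for which $b^*(Y)=0$ whenever $|Y|_{(k+1)}\le\delta\|Y\|_1$.

Otherwise, by scaling, there are responses $n_ty_r$ with $\|y_r\|_1=1$, $|y_r|_{(k+1)}\to0$ and $b^*\ne0$. By (A.6), their selected thresholds satisfy $\mu_r<1-1/K$. A subsequence of $(y_r,\mu_r)$ converges to a point of $\Theta$, where $D\le0$ by continuity. This contradicts Step 2.

For all other $Y$, Lemma 1(a) gives $\|b^*\|\le C_X\|Y\|_1\le(C_X/\delta)|Y|_{(k+1)}$, with $C_X$ depending on the design. This proves (i).

**Part (ii), when $K\le(1+\varepsilon)L(K)+5$.** We place one outlier in each fold. Here $K\le C\log n$, so $n/(Kp)\ge c\log n$.

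Call row $i$ *peaked* if $|x_{i1}|=\|x_i\|_\infty$, and put $\bar x_i=x_i/x_{i1}$. By exchangeability, a row is peaked with probability at least $1/p$. Except with probability $Ke^{-n/(Kp)}=o(1)$, every fold $q\ge2$ contains a peaked row. Let $i_q$ be the first, and set $y_{i_q}=1/x_{i_q1}$. Then $\|w^1\|_\infty=w_1^1=K-1$.

The lasso path is piecewise linear. Hence there are $s_0>0$ and $d\ne0$ such that $b^1=sd$ at $\mu=K-1-s$ for $0\le s\le s_0$. The optimality condition gives $d_1\ge0$. Both $d$ and $s_0$ depend only on the rows outside $F_1$.

For $i\in F_1$, condition on $d$, on $x_{i1}$ and on the absolute values in row $i$. Then $\bar x_i^Td=d_1+\xi$, where $\xi$ is a weighted sum of independent signs. Either $\xi\equiv0$ and $d_1>0$, or $P(\xi>0)\ge1/4$. Thus each row of $F_1$ is peaked and satisfies $\bar x_i^Td>0$ with probability at least $1/(4p)$. With probability tending to one there is such a row $i_1$.

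Set $y_{i_1}=(1-\delta)/x_{i_11}$, where $0<\delta<\min\{s_0,1\}$, and set all remaining entries of $y$ to zero. For $q\ge2$ we have $\|w^q\|_\infty=K-1-\delta$. At $\mu=K-1-s$, it follows that $D=0$ for $s\le0$ and

$$
D=s^2\|X_s^1d\|^2-2n_t(1-\delta)\,s\,\bar x_{i_1}^Td\qquad(0\le s\le\delta).
$$

For small enough $\delta$, depending on $X$, this is strictly decreasing on $[0,\delta]$. Every minimizer therefore satisfies

$$
\mu\le K-1-\delta<(1-1/K)(K-\delta)=(1-1/K)w_1.
$$

By (A.6) the refitted estimate is nonzero. Lemma 2 shows that $K$ outliers break the estimator.

**Part (ii), when $K>(1+\varepsilon)L(K)+5$.** We make the first column imitate a signal. Here $K\to\infty$. Put $K_0=K$ if $a=0$, and $K_0=\min\{K,p^{1/a}\}$ otherwise. For a small constant $\delta>0$ depending on $\varepsilon$, define

$$
W=\frac{K_0}{1+\delta},\qquad t=\frac{\delta}{K_0},\qquad
G=\left\lceil\frac{(1+\varepsilon/2)\log p}{\ell(K_0)}\right\rceil.
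$$

If $K_0<K$, then $\ell(K_0)=\log p+O(1)$ and $G=2$ for large $n$. In both cases, for small $\delta$ and large $n$,

$$
G+3\le(1+\varepsilon)L(K)+5,\qquad G+3\le W.
$$

Divide the folds into four groups, each containing at least $n/8$ rows. A row satisfies $x_{i1}\ge1-t$ with probability $h(t)\ge c/p$. By A3, with probability tending to one each group contains at least $c'(\log n)^2\ge G$ such rows.

Using only the first column, choose one such row from each of the first three groups and $G$ from the fourth. Give the first three rows weight $y_i=1$ and the other $G$ rows weight $y_i=(W-3)/G\ge1$. Set the remaining entries to zero. Then $\|y\|_1=W$ and $w_1\ge(1-t)W\ge W-1$.

We next bound the other columns. Fix $j\ne1$ and a sign. Suppose the average of $1\mp x_{ij}$ over the $G$ rows is below $8/(W-3)$. Then at least $(1-\delta)G$ of these terms are at most $t'=8/\{\delta(W-3)\}$. By (A.5), for small enough $\delta$ this has probability at most

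$$
(e/\delta)^{\delta G}\,h(t')^{(1-\delta)G}\le p^{-1-\varepsilon/4}.
$$

With probability tending to one it happens for no column and no sign. Since $0\le1\mp x_{ij}\le2$, we then have, for all $q$ and all $j\ne1$,

$$
\pm w_j^q\le W-\tfrac12\sum_iy_i(1\mp x_{ij})\le W-4\le w_1-3. \tag{A.11}
$$

Take $\mu=w_1-2$. Consider the vector supported on the first coordinate with value

$$
b_1^q=(w_1^q-\mu)_+/(S_q)_{11}\ \le\ (2+o(1))/\sigma_x^2.
$$

On $E$, (A.11) gives $|w_j^q-(S_q)_{j1}b_1^q|\le w_1-3+o(1)\le\mu$ for $j\ne1$. The vector therefore satisfies the optimality conditions and is the fit in round $q$.

The loss is at most $(4+o(1))n/\sigma_x^2$. Every term in the gain is nonnegative. In each of the three rounds that hold out a row from the first three groups, $w_1^q-\mu\ge1$. Since $n_t/n\to1$, the gain is at least $(6-o(1))n/\sigma_x^2$. Thus $\min D<0$.

At any minimizer, some dirty fold must therefore have $b^q\ne0$. Every dirty fold has weight at least one, so (A.6) gives $\mu<W-1$. On the other hand,

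$$
(1-1/K)w_1\ge(1-1/K_0-t)W=W-1.
$$

The refitted estimate is nonzero by (A.6). Lemma 2 shows that $G+3$ outliers break the estimator. ∎

### Proof of Proposition 1

Assumption A1 holds almost surely for large $n$, so the lower bound follows from Theorem 1(i). For $K\le8$, use the first construction in the proof of Theorem 2(ii), which did not require bounded entries.

Let $K>8$. As before, $X^TX/n$ and all the $S_q$ equal $I+o(1)$ with probability tending to one. With probability tending to one there are also eight rows, in distinct folds, with $x_{i1}\ge\sqrt{\log n}$. Give them weights $y_i=1/x_{i1}$, so that $w_1=8$.

Conditionally on the first column, each $w_j^q$ with $j\ne1$ is centred normal with variance at most $8/\log n$. There are at most nine distinct vectors $w^q$. Hence $|w_j^q|\le5=w_1-3$ for all $q$ and $j\ne1$, except with probability $18p\,n^{-25/16}=o(1)$.

At $\mu=6$, the computation following (A.11) gives a loss of at most $(4+o(1))n$ and a gain of $(16+o(1))n_t$. Thus $\min D<0$, and every minimizer has a nonzero fit in some dirty fold. This requires $\mu<7\le(1-1/K)w_1$. The result follows from (A.6) and Lemma 2. ∎

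### Proof of Corollary 1

If $a>0$, then $\ell(K)=a\log K+O(1)$. If $a=0$, then $\ell(K)\to\log(1/P(x=1))$. In both cases $K^*\to\infty$, and $L(K)\sim K^*$ whenever $K\sim K^*$. Since $L$ is nonincreasing, $\min\{K,L(K)\}\le(1+o(1))K^*$ for every $K$. Apply (3) with arbitrary $\varepsilon$. ∎

### Proof of Proposition 2

Almost surely, every square minor of $X$ is nonzero. Also, almost surely, the lasso on any $r$ rows has a unique solution with at most $r$ nonzero entries, for every response and every $\lambda>0$ (Tibshirani, 2013, Lemmas 2–4). The sparsity bound passes to the limit $\lambda=0$.

The $\ell_1$-norm of a lasso solution is at most that of any interpolating vector. Hence $\|b_\lambda\|\le C\|Y\|$ and $\|b_\lambda^q\|\le C\|Y_t^q\|$.

Suppose that resistance fails. After scaling, changing sign and passing to a subsequence, there are responses $Y_r\to e_i$ with $b^*(Y_r)\ne0$. Say $i\in F_1$. Passing to a further subsequence, the selected parameters converge to some $\lambda\le2\|x_i\|_\infty/n$. The fits in round $q$ converge to a vector $b^q$ with at most $n_t$ nonzero entries, which minimizes the training objective for $(e_i,\lambda)$.

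We have $b^1=0$. Taking limits in $D\le0$ gives $X_s^qb^q=0$ for every $q$.

Suppose $\lambda=0$. Then $b^2$ interpolates its training data, so $Xb^2=e_i$. The $n-1$ rows other than $i$ then annihilate a nonzero vector with at most $n-1$ nonzero entries. This contradicts the condition on minors.

Suppose $\lambda>0$. Each $b^q$ with $q\ne1$ minimizes its training objective and has zero test error. It therefore minimizes $\|e_i-Xb\|^2+n_t\lambda\|b\|_1$. By uniqueness these vectors equal a common $\tilde b$, which is nonzero because $n_t\lambda/2<\|x_i\|_\infty$.

It follows that $X_t^1\tilde b=0$, so all residuals outside $F_1$ vanish. The optimality conditions show that $\tilde b$ is also a lasso solution on $F_1$ alone. It thus has at most $n/K\le n_t$ nonzero entries. Together with $X_t^1\tilde b=0$, this again contradicts the condition on minors. ∎

### Proof of Corollary 2

By resistance, $\|b^*\|>t$ requires $m$ of the independent responses to exceed $t/C$ in absolute value. This has probability $O(t^{-m\nu})$.

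For the lower bound, take $v$, $c$ and $\delta$ from Definition 1. For each nonzero $v_i$, the probability that $|Y_i/M-v_i|\le\delta/\sqrt n$ is at least a constant times $M^{-\nu}$ for large $M$. For each zero $v_i$, it tends to one. Hence $P(\|b^*\|\ge cM\mid X)\ge c'M^{-m\nu}$. Subtracting the fixed vector $\beta$ changes neither order. ∎
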